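# TRUST-REGION ALGORITHMS THAT RARELY USE SECOND DERIVATIVES: SHARP CONDITIONS FOR SECOND ORDER CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper weakens the hypotheses of the second order convergence theorem of Shultz, Schnabel and Byrd, and determines how far they can be weakened. We consider trust region algorithms that enlarge the radius by a factor of at least $\gamma_2>1$ after a success. The Hessian and its negative curvature are used only on a set $K$ of iterations. Elsewhere the model matrices need only be bounded. Suppose that the steps outside $K$ give a decrease proportional to their squared length, as they do for uniformly positive definite models. Then the limit of a convergent sequence of iterates is guaranteed to satisfy the second order necessary conditions if and only if $K$ contains arbitrarily long blocks of consecutive integers. Such a set can have density zero. The guarantee covers all limit points if and only if blocks of each length recur with bounded gaps. If blocks of one length $N$ recur with bounded gaps and the steps on $K$ are nearly optimal, every limit point has smallest Hessian eigenvalue at least $-C\gamma_2^{-N}$. The constant depends on the dimension but not on the spacing of the blocks, and the order in $N$ is sharp. We also characterize the admissible sets $K$ when the decrease assumption is dropped.

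## 1. Introduction

We study trust region algorithms for the problem

$$\min_{x\in R^n} f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable and bounded below, and has a bounded Hessian. We ask how often such an algorithm must use second derivatives if its limit points are to satisfy the second order necessary conditions for (1.1).

Shultz, Schnabel and Byrd [1985, Theorem 2.2] showed that bounded model matrices and a fraction of the Cauchy decrease drive the gradients to zero. Part III of their theorem shows that the Hessian at the limit of a convergent sequence of iterates is positive semi-definite. It assumes that at *every* iteration the model matrix is the Hessian and the step exploits negative curvature. Their Theorem 3.1 extends this conclusion to all limit points when the radius must grow after a success.

We adopt this growth rule, but impose the two second order requirements only on a set $K$ of iterations, called the *schedule*. At the other iterations the model matrix may be unrelated to the Hessian. We find necessary and sufficient conditions on $K$ for second order convergence, both for convergent sequences and for arbitrary limit points. Under a quadratic decrease condition outside $K$, the first guarantee is compatible with an arbitrarily slowly growing number of Hessian evaluations. The second is compatible with evaluating the Hessian at an arbitrarily small positive fraction of the iterations.

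The classical second order theory is due to Sorensen [1982], Moré and Sorensen [1983], and Shultz, Schnabel and Byrd [1985]. Conn, Gould and Toint [2000, Chapter 6] allow asymptotically exact Hessians, and Rieussec and Bastin [2026] treat a wide class of radius rules. The closest earlier work is that of Gratton, Sartenaer and Toint [2006], in which curvature is examined only along test directions and only at some iterations. The idea of such iterations, and of a quadratic decrease condition at the remaining ones, should be credited to them. To our knowledge, all of these analyses rely on model Hessians that are asymptotically accurate.

There are other ways of saving second order work. Doikov, Chayti and Jaggi [2023] reuse an old Hessian in a cubic regularization method. Curtis and Robinson [2019] alternate descent steps and curvature steps with separate step sizes. Curtis, Robinson, Royer and Wright [2021] call an eigenvalue routine adaptively, and Dragomir, Jiang, Sun and Boumal [2026] randomize the conjugate gradient solver. These last two methods use Hessian-vector products throughout. Bandeira, Scheinberg and Vicente [2014] obtain second order convergence along a subsequence when the models are accurate with probability at least $1/2$. They allow inexact gradients, which we do not.

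The difficulty in our setting is that both kinds of iteration share one radius. The classical proof shows that the radius cannot collapse near a saddle point. Here a single iteration outside $K$ can reduce it to the order of the gradient norm. We show instead that a long enough block of iterations in $K$ puts the iterates in a region from which later steps cannot bring them back to the saddle point, even if its Hessian is singular.

Section 2 states the algorithm and proves the main theorem. Section 3 gives schedules that control every limit point. Section 4 shows that the conditions on the schedule are necessary, and § 5 describes a concrete algorithm.

Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.
- $g(x)$ and $H(x)$ denote the gradient and Hessian of $f$, and $f_k,g_k,H_k$ the values of $f,g,H$ at the iterate $x_k$.
- $\lambda_1(B)$ denotes the smallest eigenvalue of a symmetric matrix $B$.
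- A *block of length $N$* is a set $\{m,\dots,m+N-1\}\subset K$, and $m$ is its *start*.
- A set of positive integers has *bounded gaps* if, for some $T$, it never omits more than $T$ consecutive positive integers.
- $K$ is *thick* if it contains blocks of every length. It is *thickly syndetic* if, for each $N$, the set of starts of blocks of length $N$ has bounded gaps. These terms come from topological dynamics.

## 2. Global convergence with an intermittent Hessian

At iteration $k$ the algorithm has a symmetric matrix $B_k$ and, for each $\Delta>0$, a trial step $p_k(\Delta)$ with $\|p_k(\Delta)\|\le\Delta$. Put

$$\operatorname{pred}_k(\Delta)=-g_k^Tp_k(\Delta)-\tfrac12p_k(\Delta)^TB_kp_k(\Delta),\qquad \operatorname{ared}_k(\Delta)=f_k-f(x_k+p_k(\Delta)).$$

We say that $\Delta$ *fails at iteration $k$* if $\operatorname{ared}_k(\Delta)<\eta_2\operatorname{pred}_k(\Delta)$.

**ALGORITHM 2.1.** Let $\gamma_1,\eta_1,\eta_2\in(0,1)$, $1<\gamma_2\le\gamma_3$ and $x_1\in R^n$ be given. For $k=1,2,\dots$:

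(1) Choose a symmetric $B_k$, with $B_k=H_k$ if $k\in K$.

(2) Find $\Delta_k>0$ and $p_k=p_k(\Delta_k)$ such that:

- (a) $\operatorname{ared}_k(\Delta_k)\ge\eta_1\operatorname{pred}_k(\Delta_k)$.
- (b) If $k\ge2$, at least one of the following holds:
  - (b1) $\Delta_k\ge\gamma_2\Delta_{k-1}$;
  - (b2) some $\Delta\le\Delta_k/\gamma_1$ fails at iteration $k$;
  - (b3) some $\Delta$ with $\|p_{k-1}\|\le\Delta\le\Delta_k/\gamma_1$ fails at iteration $k-1$;
  - (b4) $B_{k-1}$ is positive definite, $p_{k-1}=-B_{k-1}^{-1}g_{k-1}$, and $\Delta_k\ge\|p_{k-1}\|$.
- (c) If $k\ge2$ and $k\notin K$, then $\Delta_k\le\gamma_3\Delta_{k-1}$.

(3) Set $x_{k+1}=x_k+p_k$.

This follows the schema of Shultz, Schnabel and Byrd, with (b3) and (b4) in the form described in their § 3. Growth of the radius is mandatory, as in their Theorem 3.1 but not in their Theorem 2.2. Rejected trial steps are not counted as iterations, so the radius can drop by an arbitrarily large factor in one iteration.

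We use the following conditions on the steps. All constants in them are positive.

**Condition 1.** $\operatorname{pred}_k(\Delta)\ge c_1\|g_k\|\min\{\Delta,\|g_k\|\}$ for all $k$ and all $\Delta>0$.

**Condition 2.** $\operatorname{pred}_k(\Delta)\ge c_2(-\lambda_1(H_k))\Delta^2$ for all $k\in K$ and all $\Delta>0$.

**Condition 2′.** $\operatorname{pred}_k(\Delta)\ge c_3\max\{-g_k^Tw-\frac12w^TH_kw:\|w\|\le\Delta\}$ for all $k\in K$ and all $\Delta>0$.

**Condition Q.** $f_k-f_{k+1}\ge\kappa\|p_k\|^2$ for all $k\notin K$.

For bounded $B_k$, Condition 1 follows from the condition of that name in Shultz, Schnabel and Byrd [1985]. Condition 2 is theirs, restricted to $K$. Condition 2′ is the near optimality requirement of Moré and Sorensen [1983], and is needed only for a sharper estimate. Condition Q holds automatically when the matrices outside $K$ are uniformly positive definite (see § 5).

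Part I of the next theorem is classical. Parts II and III contain the improvement.

**THEOREM 2.2.** *Let $f$ be twice continuously differentiable and bounded below. Let Algorithm 2.1 generate an infinite sequence under Conditions 1 and 2, and let $\|H(x)\|\le\beta$ and $\|B_k\|\le\beta$ for all $x$ and $k$, where $\beta\ge1$.*

I. *The gradients $g_k$ converge to $0$.*

*Assume further that Condition Q holds or that $K$ has bounded gaps.*

II. *If $x_*$ is the limit of a subsequence $\{x_m\}$ in which every $m$ starts a block of length $N$, then*

$$\lambda_1(H(x_*))\ge-C\gamma_2^{-N/(n+1)}.\tag{2.1}$$

*If Condition 2′ also holds, then*

$$\lambda_1(H(x_*))\ge-C\gamma_2^{-N}.\tag{2.2}$$

*The constant $C$ depends only on $n$, $\beta$, the constants in the algorithm and the conditions, and, if Condition Q is not assumed, the gap bound $T$.*

III. *If $K$ is thick and $x_k$ converges to $x_*$, then $H(x_*)$ is positive semi-definite.*

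*Proof.* By (a) and Condition 1, $\{f_k\}$ is nonincreasing. Hence $f_k-f_{k+1}\to0$, and $f_k\ge f(x_*)$ for every limit point $x_*$. Taylor's theorem gives

$$|\operatorname{ared}_k(\Delta)-\operatorname{pred}_k(\Delta)|\le\tfrac12\Delta^2\max_{\|x-x_k\|\le\Delta}\|H(x)-B_k\|.\tag{2.3}$$

*Proof of I.* If $\Delta$ fails at iteration $k$, then (2.3) and Condition 1 give

$$(1-\eta_2)c_1\|g_k\|\min\{\Delta,\|g_k\|\}<\beta\Delta^2.$$

Thus $\|g_k\|\le A\Delta$, where $A=\max\{1,\beta/(c_1(1-\eta_2))\}$.

Let $R_k=\|g_k\|/\Delta_k$, and note that $\|g_k\|\le\|g_{k-1}\|+\beta\|p_{k-1}\|$. Each of (b2), (b3) and (b4) implies $R_k\le(A+2\beta)/\gamma_1$, while (b1) implies $R_k\le(R_{k-1}+\beta)/\gamma_2$. With $R=\max\{(A+2\beta)/\gamma_1,\ \beta/(\gamma_2-1)\}$, we have in all cases

$$R_k-R\le\max\{R_{k-1}-R,0\}/\gamma_2 .$$

Therefore, with $C_0=R+1$,

$$\|g_k\|\le C_0\Delta_k\quad\text{for all large }k.\tag{2.4}$$

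For these $k$ we get $f_k-f_{k+1}\ge\eta_1c_1\|g_k\|^2/C_0$, so $g_k\to0$.

*Proof of II.* Write $H_*=H(x_*)$. We may assume that $\lambda_1(H_*)=-\mu<0$, and then $\mu\le\beta$. Throughout, $m$ runs through the given subsequence, and $l=m+N-1$ is the last index of its block.

*Step 1: the radius grows along the block.* If $k\in K$ and $x_k$ is near $x_*$, then $\lambda_1(H_k)\le-\mu/2$, so $\operatorname{pred}_k(\Delta)\ge c_2\mu\Delta^2/2$. By (2.3) and the continuity of $H$, there is a $\delta>0$ such that no $\Delta\le\delta$ fails at an iteration $k\in K$ with $\|x_k-x_*\|\le\delta$.

Since $f_k-f_{k+1}\to0$, induction on $i=0,\dots,N-1$ shows that $\Delta_{m+i}\to0$ and $x_{m+i+1}\to x_*$ as $m\to\infty$. For large $m$ and $m<k\le l$, this excludes (b2) and (b3). Alternative (b4) is excluded because $B_{k-1}=H_{k-1}$ has a negative eigenvalue. So (b1) holds, and with (2.4) we obtain

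$$\|g_m\|\le C_0\gamma_2^{1-N}\Delta_l,\qquad\|x_l-x_m\|\le\frac{\Delta_l}{\gamma_2-1}.\tag{2.5}$$

*Step 2: a measure of the distance travelled.* For $k\in K$ let $s_k=\Delta_k$. For $k\notin K$, let $s_k=\|p_k\|$ if Condition Q is assumed, and $s_k=0$ otherwise. For $k>l$ put

$$S_k=\sum_{i=l}^{k-1}s_i\ \ge\ \Delta_l .$$

When Condition Q is not assumed, each $i\in K$ is followed by at most $T$ consecutive indices $k\notin K$. For these, (c) gives $\|p_k\|\le\gamma_3^{k-i}s_i$. Taking $T=0$ when Condition Q is assumed, we have in both cases

$$\|x_k-x_m\|\le C_1S_k\quad(k>l),\qquad C_1=\frac1{\gamma_2-1}+\sum_{i=0}^T\gamma_3^i .\tag{2.6}$$

Let $c=\frac14\min\{1,\eta_1c_1,\eta_1c_2,\eta_1c_3,\kappa/\beta\}$, omitting any term whose condition is not assumed. We claim that whenever $\lambda_1(H_k)\le-\mu/2$,

$$f_k-f_{k+1}\ge2c\mu s_k^2\qquad\text{and}\qquad f_k-f_{k+1}\ge2c\sqrt{\mu/\beta}\;s_k\|g_k\|.\tag{2.7}$$

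For $k\in K$, the first inequality follows from Condition 2. The second follows from Condition 1 if $\|g_k\|\ge\sqrt{\mu/\beta}\,\Delta_k$, and from the first inequality and $\beta\ge1$ otherwise.

For $k\notin K$ with $s_k>0$, the first inequality follows from Condition Q. Using Condition 1 if $s_k\le\|g_k\|$, and Condition Q otherwise, we also get

$$f_k-f_{k+1}\ge2c\,s_k\|g_k\|\qquad(k\notin K).\tag{2.8}$$

This implies the second inequality. All three inequalities are trivial if $s_k=0$.

*Step 3: a gap in the spectrum.* Let $\vartheta=c$ if Condition 2′ is assumed, and $\vartheta=c\sqrt{\mu/\beta}$ otherwise. Put $\zeta=\vartheta^2/(16C_1^2)<1$. The $n$ intervals

$$(-\zeta^i\mu,\,-\zeta^{i+1}\mu],\qquad i=0,\dots,n-1,$$

are disjoint and do not contain the eigenvalue $-\mu$. So one of them, say $(-\tau,-\zeta\tau]$, contains no eigenvalue of $H_*$. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $H_*$ with eigenvalues at most $-\tau$. Expansion in eigenvectors gives

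$$-d^TH_*d\le\|PH_*d\|^2/\tau+\zeta\tau\|d\|^2\qquad(d\in R^n).\tag{2.9}$$

Define

$$\varepsilon=\frac{\zeta\tau}8\ge\frac{\zeta^n\mu}8,\qquad a=\frac{\vartheta^2\tau}8=16C_1^2\varepsilon\le c\mu .$$

Choose $r>0$ so that $\|H(x)-H_*\|\le\varepsilon$ on the ball $U=\{x:\|x-x_*\|\le r\}$. These quantities do not depend on $m$. We claim that

$$f_k-f_{k+1}\ge\vartheta s_k\|Pg_k\|+as_k^2\qquad\text{whenever }x_k\in U.\tag{2.10}$$

Since $\varepsilon\le\mu/2$, (2.7) applies in $U$. Without Condition 2′, we obtain (2.10) by averaging the two inequalities in (2.7).

With Condition 2′, it suffices to show that $f_k-f_{k+1}\ge2cs_k\|Pg_k\|$. For $k\notin K$ this follows from (2.8). For $k\in K$ and $Pg_k\ne0$, take $w=-\Delta_kPg_k/\|Pg_k\|$. Then $w^TH_kw\le(\varepsilon-\tau)\Delta_k^2\le0$, so $\operatorname{pred}_k(\Delta_k)\ge c_3\Delta_k\|Pg_k\|$. This proves (2.10).

*Step 4: the iterates cannot return.* Suppose, for a contradiction, that

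$$C_0\gamma_2^{1-N}\le\varepsilon.\tag{2.11}$$

Fix $m$ so large that (2.5) holds, $x_l\in U$, $\|x_m-x_*\|\le r/2$, and

$$f_m-f(x_*)<\frac{ar^2}{4C_1^2}.\tag{2.12}$$

By (2.5) and (2.11), $\|g_m\|\le\varepsilon S_k$ for all $k>l$. We prove by induction that

$$f_m-f_k\ge aS_k^2\qquad(k>l).\tag{2.13}$$

For $k=l+1$ this follows from (2.10) at iteration $l$.

Assume (2.13) for some $k$, and let $d=x_k-x_m$. Since $f_k\ge f(x_*)$, (2.12) gives $C_1S_k<r/2$. So $x_k\in U$ by (2.6). Taylor's theorem on the segment from $x_m$ to $x_k$ yields

$$f_m-f_k\le\|g_m\|\|d\|-\tfrac12d^TH_*d+\tfrac12\varepsilon\|d\|^2$$

and

$$\|PH_*d\|\le\|Pg_k\|+\|g_m\|+\varepsilon\|d\|\le\|Pg_k\|+2\varepsilon C_1S_k .$$

Combining these with (2.6) and (2.9),

$$f_m-f_k\le\frac{\|Pg_k\|^2}\tau+\Big(\varepsilon C_1+\frac{\varepsilon C_1^2}2+\frac{\zeta\tau C_1^2}2+\frac{4\varepsilon^2C_1^2}\tau\Big)S_k^2 .$$

Because $C_1\ge1$, $\zeta\tau=8\varepsilon$ and $\varepsilon/\tau\le1/8$, the quantity in parentheses is at most $6\varepsilon C_1^2\le a/2$. Comparison with (2.13) gives

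$$\|Pg_k\|\ge\sqrt{a\tau/2}\;S_k=\vartheta\tau S_k/4.\tag{2.14}$$

Hence $\vartheta\|Pg_k\|\ge2aS_k$, and (2.10) gives

$$f_m-f_{k+1}\ge aS_k^2+2aS_ks_k+as_k^2=aS_{k+1}^2 .$$

This completes the induction.

Now (2.14) shows that $\|g_k\|\ge\vartheta\tau\Delta_l/4>0$ for all $k>l$, contrary to I. So (2.11) is false, and

$$\zeta^n\mu<8C_0\gamma_2^{1-N}.$$

Put $C_2=8C_0\gamma_2(4C_1/c)^{2n}$. With Condition 2′ the last inequality reads $\mu<C_2\gamma_2^{-N}$. Without it, the inequality reads $\mu^{n+1}<C_2\beta^n\gamma_2^{-N}$. These give (2.2) and (2.1).

*Proof of III.* A thick set contains infinitely many blocks of each length. So II applies for every $N$, with $C$ independent of $N$. Let $N\to\infty$. □

Step 4 is in the spirit of the instability theorem of Chetaev [1961], with (2.13) defining the invariant region. Our constant in (2.2) grows exponentially with $n$. We do not claim that this dependence, or the exponent in (2.1), is best possible. The order $\gamma_2^{-N}$ in (2.2) is best possible, by Example 4.2.

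Thick sets can be very sparse. Take $K=\bigcup_j\{n_j,\dots,n_j+j-1\}$ with rapidly increasing $n_j$. The number of Hessians used in the first $k$ iterations can then be kept below any prescribed positive nondecreasing unbounded function of $k$.

## 3. Some schedules that control every limit point

A sequence that does not converge might approach a saddle point only between the long blocks. The next theorem gives three situations in which this cannot happen.

**THEOREM 3.1.** *Assume the hypotheses of Theorem 2.2, including Condition Q.*

I. *If the starts of blocks of length $N$ have bounded gaps, then every limit point satisfies (2.1), and also (2.2) under Condition 2′. The constant $C$ does not depend on the gaps. In particular, if $K$ is thickly syndetic, the Hessian is positive semi-definite at every limit point.*

II. *If $K$ is thick and $f$ is real analytic, the Hessian is positive semi-definite at every limit point.*

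III. *Let the run be random, with a filtration $\{\mathcal F_k\}$ such that $x_k$ is $\mathcal F_{k-1}$-measurable, $\{k\in K\}\in\mathcal F_k$, and $\Pr(k\in K\mid\mathcal F_{k-1})\ge q$ for a constant $q>0$. Then, almost surely, the Hessian is positive semi-definite at every limit point.*

*Proof.* For I and II, let $x_*$ be a limit point with $\lambda_1(H(x_*))<0$. The derivation of (2.7) did not use blocks, and $s_k\ge\|p_k\|$ under Condition Q. So there is a $c'>0$ such that

$$f_k-f_{k+1}\ge c'\|p_k\|(\|g_k\|+\|p_k\|)\tag{3.1}$$

whenever $x_k$ is near $x_*$.

*Proof of I.* Let $x_{k_j}\to x_*$. By (3.1) and induction, $x_{k_j+i}\to x_*$ for each fixed $i\ge0$. A block of length $N$ starts within a bounded number of iterations after each $k_j$. Hence Theorem 2.2(II) applies at $x_*$.

*Proof of II.* We use the argument of Absil, Mahony and Andrews [2005]. The Łojasiewicz inequality for analytic functions provides $\theta\in(0,1)$ and $c''>0$ with $\|g(x)\|\ge c''|f(x)-f(x_*)|^\theta$ near $x_*$. Let $e_k=f_k-f(x_*)\ge0$. If $x_k$ is near $x_*$ and $e_k>0$, concavity and (3.1) give

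$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}(e_k-e_{k+1})\ge(1-\theta)c'c''\|p_k\|.$$

If $e_k=0$, then $p_k=0$ by (3.1). Summing from an iterate close enough to $x_*$ shows that the sequence stays near $x_*$ and has finite length. It therefore converges to $x_*$, contrary to Theorem 2.2(III).

*Proof of III.* Fix $N$ and an open ball $V$ with rational center and radius. Let $\nu_1$ be the first $k$ with $x_k\in V$, and let $\nu_{i+1}$ be the first such $k\ge\nu_i+N$. Let $E_i$ be the event that $\nu_i$ is finite and starts a block of length $N$. Then $E_i\in\mathcal F_{\nu_{i+1}-1}$, and $\Pr(E_i\mid\mathcal F_{\nu_i-1})\ge q^N$ on $\{\nu_i<\infty\}$.

By the conditional Borel–Cantelli lemma (Durrett [2019, § 4.3]), infinitely many $E_i$ occur almost surely on the event that these conditional probabilities have infinite sum. There are countably many pairs $(V,N)$. So almost surely, for every $N$, every limit point is the limit of a subsequence of iterates that start blocks of length $N$. Apply Theorem 2.2(II) and let $N\to\infty$. □

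Part I covers periodic schedules, in which $N$ consecutive iterations of each period use the Hessian. Its bounds do not deteriorate as the period grows.

Part I also gives exact second order stationarity with an arbitrarily small fraction $\delta>0$ of Hessian iterations. Choose positive integers $T_N$ with $\sum_NN/T_N\le\delta$, and let

$$K=\bigcup_{N\ge1}\ \bigcup_{i\ge1}\{iT_N,\dots,iT_N+N-1\}.$$

This set is thickly syndetic, and it contains at most $\delta k$ of the first $k$ integers.

## 4. Necessity of the conditions on the schedule

We now determine exactly which schedules give each guarantee.

**THEOREM 4.1.** *Fix the constants of Algorithm 2.1 and a schedule $K$. Consider all dimensions, functions and runs that satisfy the hypotheses of Theorem 2.2(I), with any constants in the bounds and conditions. The Hessian is guaranteed to be positive semi-definite at the points indicated if and only if $K$ has the property in the table.*

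| | Runs satisfying Condition Q | All runs |
|---|---|---|
| The limit of a convergent run | thick | thick, with bounded gaps |
| Every limit point | thickly syndetic | finite complement |

*When the property fails, there is a counterexample with $n\le3$ and $f\in C^\infty$ of compact support.*

*Proof.* Sufficiency in the first row is Theorem 2.2(III), and at the lower left it is Theorem 3.1(I). If the complement of $K$ is finite, then $K$ has bounded gaps and Theorem 2.2(II) applies at every limit point for every $N$.

Necessity follows from the four examples below. Example 4.2 covers every entry when $K$ is not thick, and in particular when $K$ is finite. Examples 4.3, 4.4 and 4.5 cover the remaining cases at the upper right, lower left and lower right, respectively. □

In the examples we specify only the accepted steps. At other radii, $p_k(\Delta)$ is an exact minimizer of the model in the trust region. Exact minimizers satisfy Conditions 1, 2 and 2′, as comparison with a gradient step and an eigenvector step shows. Only (b1) and (b4) are used, and $\Delta_k\le\gamma_2\Delta_{k-1}$ always holds, which gives (c). All iterates lie in the unit cube. Each $f$ is understood to be multiplied by a fixed smooth cutoff function equal to $1$ near that cube.

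**EXAMPLE 4.2.** *Suppose that no block is longer than $N$, where $N\ge1$.* Let

$$f(u,y)=\tfrac12\mu(u^2-y^2),\qquad\mu=\tfrac18(\gamma_2-1)\gamma_2^{-N}<1.$$

The iterates are $x_k=(u_k,0)$, with $u_1=1$ and $\Delta_1=\mu$.

- For $k\notin K$, take $B_k=I$, $p_k=(-\mu u_k,0)$ and $\Delta_{k+1}=\mu u_k$.
- For $k\in K$, take $p_k=(-\Delta_k,0)$ and $\Delta_{k+1}=\gamma_2\Delta_k$.

An iteration $i\notin K$ and the block following it have total step length at most

$$\mu u_i\Big(1+\sum_{j=0}^{N-1}\gamma_2^j\Big)\le u_i/4 .$$

The same bound, with $u_1$ in place of $u_i$, holds for a block starting at $1$. It follows that $u_k>0$ and $\Delta_k\ge\mu u_k$ for all $k$, and that $\Delta_k\le u_k/3$ for $k\in K$.

For $k\in K$ we have $(H_k+\alpha I)p_k=-g_k$ with $\alpha=\mu u_k/\Delta_k-\mu\ge2\mu$. So $H_k+\alpha I$ is positive definite and $p_k$ is the exact minimizer. Its actual and predicted reductions agree. For $k\notin K$,

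$$\operatorname{ared}_k=(1-\mu/2)\|p_k\|^2\ge\tfrac12\|p_k\|^2=\operatorname{pred}_k .$$

Thus (a) and Conditions 1, 2, 2′ and Q hold, with constants and $\beta$ independent of $N$. Since $u_{k+1}\le(1-\mu)u_k$, the iterates converge to $0$, where $\lambda_1(H(0))=-\mu$.

Applied to a periodic schedule with blocks of length exactly $N$, this example shows that (2.2) is sharp up to a factor independent of $N$.

The other examples share a construction. Let $z_j=2^{-j}$ and $a_j=2^{-j^2}$ for $j\ge1$. Let $\chi\in C^\infty$ be supported in $(3/4,5/4)$ and equal to $1$ near $1$. Given polynomials $q_j$ of degree at most two with coefficients $O(a_j)$, put

$$h(t,z)=\sum_{j\ge1}\chi(z/z_j)\,q_j(t).\tag{4.1}$$

The terms have disjoint supports. For bounded $t$, the derivatives of order $i$ of the $j$th term are $O(2^{ij}a_j)$, which tends to zero as $j\to\infty$. So $h$ is smooth, and it vanishes with all its derivatives on $z=0$. Near $z=z_j$ it equals $q_j(t)$.

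**EXAMPLE 4.3.** *Suppose that $K$ does not have bounded gaps.* Take $q_j\equiv a_j$, so that $h$ depends only on $z$, and let $f(y,z)=h(z)-y^2/2$. Fix $\theta\in(0,1)$ with $1+\theta<\gamma_2$. Choose integers $G_j\ge1$ with

$$\frac{z_j}\theta\Big(\frac{1+\theta}{\gamma_2}\Big)^{G_j}\le\frac{a_j}2 .\tag{4.2}$$

Then choose $1=k_1<k_2<\cdots$ so that $k_{j+1}-G_j-1>k_j$ and none of $k_{j+1}-G_j-1,\dots,k_{j+1}$ belongs to $K$.

For $k_j\le k<k_{j+1}$ put $D_k=z_j\gamma_2^{k+1-k_{j+1}}$. The iterates in this range are $x_k=(y_k,z_j)$, starting from $y_{k_j}=D_{k_j}/\theta$. The radii are $\Delta_k=D_k$, except that $\Delta_{k_j}=\gamma_2z_{j-1}$ for $j\ge2$. For $k_j\le k<k_{j+1}-1$ the steps are as follows.

- If $k\in K$, take the exact minimizer $p_k=(\Delta_k,0)$.
- If $k\notin K$, take $B_k=I/\theta$ and the Newton step $p_k=(\theta y_k,0)$.

By induction $\theta y_k\le D_k$, since this inequality implies $\theta y_{k+1}\le(1+\theta)D_k\le D_{k+1}$. So these steps are feasible. Each satisfies $\operatorname{ared}_k\ge\operatorname{pred}_k$ and Condition 1. The radii satisfy (b4) at $k=k_j+1$ for $j\ge2$, and (b1) elsewhere.

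Now let $k=k_{j+1}-1$. Each of the preceding $G_j$ steps multiplied $y$ by $1+\theta$, so (4.2) gives $y_k\le a_j/2\le z_{j+1}$. Since $y$ increases within each range, the same bound holds throughout the range, and likewise $y_{k+1}\le a_{j+1}/2$. The step from $(y_k,z_j)$ to $(y_{k+1},z_{j+1})$ therefore has length at most $\sqrt2\,z_{j+1}\le z_j=\Delta_k$. For this step use the uniformly bounded matrices

$$B_k=\operatorname{diag}\big(-1,\,-2(a_j-a_{j+1})/z_{j+1}^2\big).$$

Then

$$\operatorname{ared}_k=\operatorname{pred}_k=a_j-a_{j+1}+\tfrac12(y_{k+1}^2-y_k^2)\ge y_k^2=\|g_k\|^2 .$$

So the run is admissible. It converges to $0$, where $H(0)=\operatorname{diag}(-1,0)$.

**EXAMPLE 4.4.** *Suppose that $K$ is infinite but not thickly syndetic.* For some $N$ there are arbitrarily long, and hence arbitrarily late, intervals containing no block of length $N$. One of the first $N$ indices of such an interval lies outside $K$. Moving back from that index to the preceding element of $K$ shows the following.

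(∗) For every $L$ there are arbitrarily large $m\in K$ such that $m+1\notin K$ and $\{m+1,\dots,m+L\}$ contains no block of length $N$.

Let $f(t,y,z)=h(t,z)+(2t-1)y^2/2$, with

$$q_j(t)=a_j\big(1+\tfrac12(1-t)^2\big)\quad(j\text{ odd}),\qquad q_j(t)=a_j+\sigma_jt\quad(j\text{ even}).$$

The slopes $\sigma_j\in(0,a_j]$ are chosen below. Note that $q_j\ge q_{j+1}$ on $[0,1]$. An iterate on *level $j$* has the form $(t_k,0,z_j)$, and there

$$g_k=(q_j'(t_k),0,0),\qquad H_k=\operatorname{diag}(q_j'',\,2t_k-1,\,0).$$

An *ordinary step* is $p_k=-g_k$, with $B_k=I$ if $k\notin K$. Since $0\le q_j''\le1$, it satisfies $\operatorname{ared}_k\ge\operatorname{pred}_k\ge\|g_k\|^2/2$. On an odd level it multiplies both $1-t_k$ and $\|g_k\|$ by $1-a_j$. For odd $j$, let $L_j$ be the number of ordinary steps needed to go from $t=0$ to $t\ge1/2$.

Start on level $2$ with $t_1=3/4$ and $\Delta_1=2$. Set $\Delta_{k+1}=\|p_k\|$ if $k\notin K$ and $t_k<1/2$, and set $\Delta_{k+1}=\gamma_2\Delta_k$ otherwise. All steps are ordinary except the following changes of level, both made at iterations in $K$.

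*Leaving an even level $j$.* This level is entered with $t\in[3/4,1)$ and radius at least $2$. Choose a later index $m$ by (∗) with $L=L_{j+1}$. Then choose $\sigma_j$ so small that $t_k\ge1/2$ up to iteration $m$. At iteration $m$, move to $(0,0,z_{j+1})$. This step has length less than $2$, and

$$\operatorname{ared}_m\ge\operatorname{pred}_m=\sigma_jt_m\ge\|g_m\|^2 .$$

*Leaving an odd level $j$.* Wait for an index $k\in K$ with $t_k\ge3/4$ and $\Delta_k\ge2$. One exists because $K$ is infinite, $t_k$ tends to $1$ under ordinary steps, and the radius grows geometrically once $t_k\ge1/2$. Take $p_k=-g_k-(0,0,z_{j+1})$. Its predicted reduction equals that of the ordinary step, and its actual reduction is at least as large.

The ordinary steps are feasible: each level is entered with radius at least $2$, and $\|g_k\|$ is nonincreasing within a level. Thus (a), (b) and Conditions 1 and Q hold.

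Condition 2 needs checking only when $k\in K$ and $t_k<1/2$, since otherwise $H_k$ is positive semi-definite. In that case, by (∗), the last index $i<k$ outside $K$ belongs to the same odd level and satisfies $k-i<N$. Hence

$$\Delta_k\le\gamma_2^N\|g_i\|\le(2\gamma_2)^N\|g_k\|.$$

Since $\lambda_1(H_k)\ge-1$, Condition 2 holds with $c_2=\frac12(2\gamma_2)^{-2N}$.

The run visits $(0,0,z_j)$ for every odd $j\ge3$. So the origin is a limit point, and $H(0)=\operatorname{diag}(0,-1,0)$.

**EXAMPLE 4.5.** *Suppose that $K$ and its complement are both infinite.* Modify Example 4.4 by taking $\Delta_k=2\gamma_2^{k-1}$ throughout. Leave each even level at an index $m\in K$ with $m+1\notin K$. At iteration $m+1$ the iterate is $(0,0,z_j)$ with $j$ odd. Take $B_{m+1}=H_{m+1}$ and move at once to $(3/4,0,z_{j+1})$. Then

$$\operatorname{ared}_{m+1}\ge\operatorname{pred}_{m+1}=\tfrac{15}{32}a_j\ge\tfrac12\|g_{m+1}\|^2 .$$

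Every iteration in $K$ now has $t_k\ge1/2$, so Condition 2 holds. The origin is again a limit point.

## 5. An algorithm covered by the theory

We finish with one concrete way to meet the hypotheses.

**ALGORITHM 5.1.** Fix a schedule $K$, a radius $\Delta_0>0$, and constants $0<b\le\beta$ and $\eta_1\le\eta_2$. At iteration $k$:

(1) If $k\in K$, take $B_k=H_k$ and trial steps satisfying Conditions 1 and 2. Exact minimizers of the model will do, as will the indefinite dogleg steps of Shultz, Schnabel and Byrd [1985, § 5].

(2) If $k\notin K$, take any symmetric $B_k$ with eigenvalues in $[b,\beta]$, such as a safeguarded quasi-Newton matrix, and trial steps satisfying Condition 1.

(3) In either case, use zero trial steps if $g_k=0$ and $B_k$ is positive semi-definite.

(4) Starting from $\Delta=\gamma_2\Delta_{k-1}$, multiply $\Delta$ by $\gamma_1$ until (a) holds. Accept that radius and its step.

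The loop in (4) is finite. If $g_k\ne0$, the proof of Theorem 2.2(I) shows that small radii do not fail. If $k\in K$ and $\lambda_1(H_k)<0$, the same follows from (2.3) and Condition 2. In the remaining case the zero step is accepted. The accepted radius satisfies (c), and either (b1) or (b2).

Condition Q also holds. For $k\notin K$, the inequality $\operatorname{pred}_k\ge0$ gives $\|g_k\|\ge b\|p_k\|/2$. Then (a) and Condition 1 give

$$f_k-f_{k+1}\ge\eta_1c_1\,\frac b2\,\min\Big\{1,\frac b2\Big\}\,\|p_k\|^2 .$$

Theorems 2.2 and 3.1 therefore apply to Algorithm 5.1, which uses no second derivative information outside $K$. These theorems concern the limit points of the iteration. They do not bound the number of iterations needed to approach them.
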